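# On Monotone Submodular Integer Maximization with Bounded Graver Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We maximize a nondecreasing function with diminishing returns over the integer points satisfying $Ax=b$ and finite nonnegative bounds. For every fixed bound on the $\ell_1$-norm of the Graver basis elements of $A$ and every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm with expected approximation ratio $1-1/e-\varepsilon$. All equations are met exactly, and the constant $1-1/e$ is best possible. For arbitrary $A$, the Graver basis certifies the ratio $1/2$. No constant ratio can be reached with a polynomial number of function evaluations whose degree is independent of the norm.

*Key words:* Integer programming, test sets, Graver basis, oriented subadditive, submodular, approximation algorithms

## 1 Introduction and related work

A test set for an integer program is a set of steps that contains an improving step for every nonoptimal feasible point. Test sets underlie polynomial-time algorithms for large classes of integer programs in variable dimension, mainly with separable objectives. Lee, Onn and Weismantel [18] sought a wider scope for the method and identified *oriented subadditivity* as a property that makes it work. Their condition concerns every orthant. Coverage functions, entropy and many other nonseparable objectives are subadditive in the nonnegative orthant, but generally fail the condition in orthants of mixed sign. We ask what augmentation can achieve for such objectives.

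We first fix notation. For $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$ and finite bounds $l,u\in\mathbb Z^n_+$, let
$$F:=\{x\in\mathbb Z^n:\ Ax=b,\ l\le x\le u\}.$$
A sum of vectors is *conformal* if all terms lie in one orthant. The *Graver basis* $G(A)$ consists of the nonzero integer vectors in $\ker A$ that are not conformal sums of two such vectors [11]. Every integer vector in $\ker A$ is a conformal sum of elements of $G(A)$. The *Graver norm* $g(A)$ is the largest $\ell_1$-norm in $G(A)$. We write $[T]:=\{1,\dots,T\}$.

The inequality that defines oriented subadditivity is
$$f(x+y+z)+f(x)\le f(x+y)+f(x+z).\tag{1}$$

**Theorem 1.1 (Lee, Onn and Weismantel [18, Lemma 4.3], after [22])** *Suppose that $f:\mathbb Z^n\to\mathbb R$ satisfies (1) whenever $y$ and $z$ lie in a common orthant. Then $x\in F$ maximizes $f$ over $F$ if no step in $G(A)$ leads to a better feasible point.*

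**Theorem 1.2 (Hemmecke, Onn and Weismantel [14]; see [24, Chapter 3])** *Given $G(A)$, one can in polynomial time maximize a separable concave function over $F$, or decide that $F$ is empty.*

If $g(A)$ is bounded, then $G(A)$ can be listed in polynomial time. Such matrices have a structural description. The *dual graph* of $A$ joins two rows if some column is nonzero in both. The *treedepth* of a graph is the least height of a rooted forest on its vertices in which every edge joins a vertex to an ancestor. Up to row operations, bounded Graver norm is equivalent to bounded entries together with bounded treedepth of the dual graph [1, 16]. Examples are the $n$-fold and tree-fold matrices with fixed blocks.

Let $\mathcal D$ be the set of nondecreasing functions $f:\mathbb Z^n_+\to\mathbb Z_+$ that satisfy (1) for $x,y,z\in\mathbb Z^n_+$. In the terminology of [18] they are $(\mathbb R^n_+,\mathbb R^n_+,\mathbb R^n_+)$-oriented subadditive. They are now usually called monotone *DR-submodular* [25]. A function with these properties on a box $[0,u]$ extends to $\mathcal D$ as $f(\min(x,u))$. So $\mathcal D$ includes all nonnegative integer-valued monotone submodular set functions.

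Throughout, $\varphi(x)=\sum_i\varphi_i(x_i)$ is separable, with each $\varphi_i$ concave and integer-valued. The functions $f$ and $\varphi$ are given by evaluation oracles. The input size is the binary length of $A,b,l,u,f(u)$ and of a bound for $|\varphi|$ on $[l,u]$. Randomized algorithms may draw uniformly from a finite range of integers.

Our main result, Theorem 4.3, is the following. For fixed $k$ and $\varepsilon>0$, given $f\in\mathcal D$, $\varphi$ and a feasible system with $g(A)\le k$, we find in polynomial time a random $X\in F$ with
$$\mathbb E\,[f(X)+\varphi(X)]\ \ge\ (1-1/e-\varepsilon)\,f(y)+\varphi(y)\qquad\text{for all }y\in F.\tag{2}$$
For $f=0$ this recovers exact separable concave maximization. For $\varphi=0$, polynomially many evaluations cannot give a constant above $1-1/e$, even for $A=(1,\dots,1)$ [23, 28]. Thus every system of bounded Graver norm admits the same ratio as a single cardinality constraint. The degree of our polynomial is a very large function of $k$ and $1/\varepsilon$.

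The ratio $1-1/e-\varepsilon$ was known for a matroid [3], for a polymatroid on the integer lattice [25], and for a fixed number of knapsack inequalities [17]. For $0/1$ variables and a fixed number of equations with bounded entries, it follows from [3] by guessing how many columns of each type are used. Mizrachi et al. [21] allow a fixed number of packing and covering inequalities, also together with a matroid, but violate the covering inequalities slightly. Inamdar [15] treats matroid intersections in time exponential in the size of the solution. In (2), the number of equations and the size of the solution are unrestricted, and nothing is violated.

Exact equations are a real obstacle. For bipartite perfect matchings, no constant ratio is possible under the complexity assumptions of [4]. For matchings that need not be perfect, local search gives $1/2-\varepsilon$ [8, 19]. A corollary of (2) raises this to $1-1/e-\varepsilon$ in planar graphs, and in graphs that exclude any fixed minor.

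Several ingredients of our proof are borrowed. We use local search on an auxiliary objective, as in [9], and split solutions into classes, as in [2]. Combining a constant number of greedily chosen solutions by random colors comes from [26]. Guarantees of the form (2), with linear $\varphi$, come from [27], and the geometric weights that produce them come from [7]. The new steps are a rounding that preserves all equations at an explicit cost, and an augmentation procedure that pays this cost in advance.

In Section 2 we treat arbitrary matrices. Section 3 develops the tools for bounded Graver norm, and Section 4 proves (2). In Section 5 we show that the degree of the running time must grow with the norm.

## 2 Approximate test sets for arbitrary matrices

We represent a vector in $\mathbb Z^n_+$ by a finite set $Z$ of *tokens*, each attached to a column. Let $x(Z)$ count the tokens in each column, and put $f(Z):=f(x(Z))$. For $f\in\mathcal D$ this set function is nondecreasing and submodular. We need a form of the classical interchange argument [10].

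**Lemma 2.1** *Let $h$ be a nonnegative, nondecreasing, submodular set function. Let the sets $O_\beta\subseteq S$ be disjoint, and let the sets $N_\beta$ partition a set $N$ disjoint from $S$. Then*
$$\sum_\beta\big[h((S\setminus O_\beta)\cup N_\beta)-h(S)\big]\ \ge\ h(S\cup N)-2h(S).$$

PROOF. By submodularity, the term for $\beta$ is at least
$$[h(S\cup N_\beta)-h(S)]-[h(S)-h(S\setminus O_\beta)].$$
The first brackets sum to at least $h(S\cup N)-h(S)$. The second brackets sum to at most $h(S)-h(S\setminus\bigcup_\beta O_\beta)\le h(S)$. □

**Theorem 2.2** *Let $A$ be any integer matrix and $f\in\mathcal D$. If no step in $G(A)$ leads from $x\in F$ to a better feasible point, then $f(x)\ge\frac12\max_Ff$. Given $G(A)$, and if $F\neq\emptyset$, a feasible point with at least half the optimal value can be found in polynomial time.*

PROOF. Let $y$ be optimal, and write $y-x=\sum_\beta h_\beta$ conformally with $h_\beta\in G(A)$. Each $x+h_\beta$ is feasible. The negative parts of the $h_\beta$ sum to at most $x$, so Lemma 2.1 gives
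$$\sum_\beta[f(x+h_\beta)-f(x)]\ge f(y)-2f(x).$$
This proves the first claim.

For the second, collect equal terms and expand their multiplicities in binary. The same inequality then holds with distinct steps $h_\beta=2^sg$, where $g\in G(A)$ and $2^s\le\|u\|_\infty$. Let $q$ be the number of such steps. While the integer $f(y)-2f(x)$ is positive, the best feasible step multiplies it by at most $1-1/q$. A starting point is supplied by Theorem 1.2. □

No finite set of steps does better for all of $\mathcal D$. Consider $x_1+x_2=x_3+x_4=q^2$ with $x\in[0,q^2]^4$, and
$$f(x)=q^2(x_1+x_3)-x_1x_3+(q^2-q)x_2+qx_4 .$$
The step $(-s,s,t,-t)$ from $(q^2,0,0,q^2)$ changes $f$ by $st-q(s+t)$, which is nonpositive for $0\le s,t\le q$. Yet $(0,q^2,q^2,0)$ is better by the factor $(2q-1)/(q+1)$. To pass $1/2$ we shall therefore augment with respect to a different objective.

## 3 Blocks, prices and states

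A *row tree of depth $d$* for $A$ is a rooted tree whose inner nodes are the rows and whose leaves are the columns, such that each column has at most $d$ ancestors and is zero in all other rows.

**Lemma 3.1 (Briański et al. [1, Theorems 5 and 8])** *For every fixed $k$ there are $d$, $\Delta$ and a polynomial-time algorithm with the following property. Given $A$ with $g(A)\le k$ and $\ker A\ne\{0\}$, it finds an integer matrix with the same kernel, entries of absolute value at most $\Delta$, and a row tree of depth $d$.*

The cited theorems give a rational matrix with entries of bounded size whose dual graph has treedepth at most $k^2$. To obtain the stated form, clear denominators, drop zero rows, and find the forest by trying all roots recursively. Then add a zero row as common root. Hang each column from the lowest row in its support, or from the root if the column is zero.

Until Theorem 4.3 we assume that $A$ has this form, that $l=0\neq u$ and $f(0)=0$, and that a point of $F$ is known. We fix an integer $T\ge2$ and put $\delta:=1/T$. A *constant* depends only on $d$, $\Delta$ and $T$.

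A *slot* is a pair $e=(i,s)$ with $1\le s\le u_i$. It belongs to the column $i(e):=i$. Suppose that each slot has a *multiplier* $\mu(e)\in\{-1,0,1\}^r$. The *load* of a set $P$ of slots is the $m\times r$ matrix $\sum_{e\in P}A_{i(e)}\mu(e)^{\top}$, where $A_i$ is column $i$ of $A$. We call $P$ *balanced* if its load is zero.

**Definition 3.2** A *grouping* of a set $E$ of slots is built upward along the row tree. The *pieces entering* a row $v$ are the groups leaving its child rows, together with the single slots of $E$ at its child columns. These pieces are merged into disjoint *groups leaving* $v$, each of load zero in row $v$. The groups leaving the root are the *blocks*.

By induction, the load of a piece entering $v$ vanishes outside $v$ and its ancestors, and every block is balanced. The next lemma adapts the usual argument for bounding Graver norms [16].

**Lemma 3.3** *Let $r$ and $c$ be fixed. Every balanced set $E$ has a grouping whose block sizes are bounded in terms of $d,\Delta,r,c$. This holds even if at each row, once the entering pieces are known, we prescribe disjoint families of at most $c$ pieces, each of which must stay within one group. The grouping can be found in time polynomial in $|E|$ and the size of $A$.*

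PROOF. Suppose that the pieces entering $v$ have size at most $\kappa$. Merge each prescribed family. The loads in row $v$ of the resulting sets are integer vectors in $[-c\kappa\Delta,c\kappa\Delta]^r$. They sum to zero, since $E$ is balanced and only slots below $v$ contribute to row $v$.

By the Gordan Lemma, there are finitely many minimal nonempty zero-sum multisets of such vectors. Let $\gamma$ be their largest size. By enumeration, we can repeatedly split off zero-sum subfamilies with at most $\gamma$ members. This gives groups of size at most $\gamma c\kappa$. There are at most $d$ levels. □

We next give each token $e$ a *price* $w(e)$ from $\Omega:=\{0,1,2,4,\dots,2^L\}$, where $L\ge0$ is least with $2^L\ge f(u)$. Let $w(Z)$ be the total price of $Z$, and let $w_v(Z)$ be the total price of its tokens below row $v$. The price limits what a token can contribute, through the convolution (see [20])
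$$\rho(Z):=\min_{Y\subseteq Z}\ \big[f(Y)+w(Z\setminus Y)\big].$$

**Lemma 3.4**

(a) *The function $\rho$ is nondecreasing and submodular, $0\le\rho\le f$, and $\rho(Z\cup Z')\le\rho(Z)+w(Z')$.*

(b) *The value $\rho(Z)$ can be computed in polynomial time from the numbers, in binary, of tokens of each column and price.*

(c) *For each $y\in F$ there is a token set $N$ with $x(N)=y$, $\rho(N)=f(y)$ and $w(N)\le2f(y)$.*

PROOF. (a) Let $Y,Y'$ attain the minima for $Z,Z'$. Using $Y\cup Y'$ for $Z\cup Z'$ and $Y\cap Y'$ for $Z\cap Z'$ proves submodularity. If $Z\subseteq Z'$, using $Y'\cap Z$ for $Z$ proves monotonicity. The other claims are immediate.

(b) The minimized expression is concave in the number of tokens of any one column and price that are put into $Y$. So some minimizer takes all or none of the tokens of each column and price. This leaves a submodular minimization on at most $n|\Omega|$ elements, which takes polynomial time [12].

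(c) Order a set of tokens representing $y$, and take the successive increments of $f$. Round each up to the nearest element of $\Omega$ to obtain its price. The increments sum to $f(y)$, so $w(N)\le 2f(y)$. For every $Y\subseteq N$, submodularity shows that $f(Y)$ is at least the sum of the increments in $Y$. Hence $\rho(N)=f(y)$. □

**Definition 3.5** A *state* is a set $S$ of priced tokens with $x(S)\in F$, partitioned into $T$ possibly empty *classes* $S_1,\dots,S_T$. For a row $v$, let $\sigma_v(S)$ be the least $\sigma\ge0$ such that all tokens of $S$ below $v$ with price above $\sigma$ lie in one class. Put $\sigma(S):=\sum_v\sigma_v(S)$.

A state is stored by counting its tokens of each column, price and class. Given $t\le T$ states on disjoint sets of tokens, choose each of their $tT$ classes independently with probability $1/T$. Let $R$ be the union of the chosen classes, and define
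$$V(S^1,\dots,S^t):=\mathbb E\,\rho(R).$$
There are at most $2^{T^2}$ outcomes, so $V$ can be computed exactly in polynomial time.

To *lay out* a token set with count vector $x\le u$, we put its tokens of column $i$ into the slots $(i,1),\dots,(i,x_i)$, sorted by price and class. Suppose that at most $T$ sets are laid out together. The *kind* of a slot records its column and, for each set, the price and class of the token it holds, if any. The *pattern* of a set of slots is the multiset of their kinds. There are polynomially many patterns of any constant size, and the number of slots of each kind is computable in polynomial time.

## 4 Submodular integer maximization with bounded Graver norm

We first turn $T$ states into one feasible point. The function $V$ treats different classes as independent, whereas the equations can force tokens to be chosen together. We show that, up to a small error, this affects only a constant number of slots per row. The quantity $\sigma$ bounds the resulting loss.

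**Lemma 4.1** *There are a constant integer $K\geq1$ and a randomized polynomial-time algorithm that, given states $S^1,\dots,S^T$, returns $X\in F$ with*
$$\mathbb E[f(X)+\varphi(X)]\ \ge\ V(S^1,\dots,S^T)+\frac1T\sum_{t=1}^TC(S^t),$$
*where $C(S):=\varphi(x(S))-\delta w(S)-K\sigma(S)$.*

PROOF. Lay out all the states. Let $o_t(e)=1$ if slot $e$ holds a token of $S^t$, and $o_t(e)=0$ otherwise. Use the multipliers $\mu_t(e):=o_t(e)-o_1(e)$ for $t\in[T]$. The set of all slots is balanced.

A *coloring* $\chi$ gives each slot a color in $[T]$. From slot $e$ it selects the token of $S^{\chi(e)}$, if there is one. The selected set $Z(\chi)$ satisfies $0\le x(Z(\chi))\le u$ and
$$Ax(Z(\chi))-b=\sum_eA_{i(e)}\,\mu_{\chi(e)}(e).\tag{3}$$
A set of slots that all have color $t$ contributes column $t$ of its load to (3). Let $K_0$ be the bound of Lemma 3.3 for $r=T$ and $c=1$.

*Step 1: reduction to polynomially many slots.* Go through the nonempty balanced patterns of size at most $K_0$. For each, set aside as many disjoint copies as possible, subject to their number being a multiple of $T$. Color each copy with a single color, using all colors equally often. Only counts are needed for this, and these slots contribute zero to (3).

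The remaining set $E$ is balanced, so it has a grouping with blocks of size at most $K_0$. No pattern occurs $T$ times among these blocks. Hence $|E|$ is polynomial, and we can compute the grouping.

*Step 2: two colorings of $E$.* Pieces entering a row have the same *type* if they have the same load. At each row there are at most $(2K_0\Delta+1)^{dT}$ types. Call a type *abundant* at that row if it has at least $M:=K_0d^2T^6$ pieces, and *rare* otherwise.

We construct an actual coloring $\chi$ and an ideal coloring $\chi'$. Initially each block draws an independent uniform color, which is used in both. We then process the rows from the root downward. At row $v$, for each abundant type, we do the following.

1. In $\chi'$, each piece of the type draws a fresh independent uniform color.
2. In $\chi$, the present colors of these pieces are permuted among them so as to agree with the fresh colors on as many pieces as possible. The arrangement is chosen uniformly among the optimal ones.

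For the second operation, assign each color to a uniformly random largest possible set of the pieces that drew it, and distribute the surplus colors at random.

When $v$ is processed, both colorings are constant on each piece entering $v$, so the operations are well defined. Initially (3) is zero, and permuting colors among pieces of equal load leaves it unchanged. We output $X:=x(Z(\chi))$, which therefore lies in $F$. On the slots set aside we let $\chi'=\chi$.

*Step 3: the colorings are close.* Put $\eta:=T\sqrt{K_0/M}=1/(dT^2)$. We claim that after $h$ levels, the two colors of each slot differ with probability at most $h\eta$. This is clear for $h=0$.

Consider an abundant type at the next level. Let $\alpha,\alpha',\alpha''\in\mathbb R^T$ be the relative frequencies, among its pieces, of the present colors in $\chi$, the present colors in $\chi'$, and the fresh colors. By induction, $\frac12\mathbb E\|\alpha-\alpha'\|_1\le h\eta$.

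In $\chi'$ all colors are uniform, and different blocks are independent. A block contains at most $K_0$ of the pieces. So each coordinate of $\alpha'$ has mean $1/T$ and variance at most $K_0/M$, and the same holds for $\alpha''$. Hence $\frac12\mathbb E\|\alpha'-\alpha''\|_1\le\eta$.

An optimal arrangement disagrees with the fresh colors on a fraction $\frac12\|\alpha-\alpha''\|_1$ of the pieces. The expectation of this fraction is at most $(h+1)\eta$. Given $\alpha$, the two operations treat the pieces symmetrically, so each piece disagrees with the same probability. This proves the claim.

As $d\eta=\delta/T$, Lemma 3.4(a) gives
$$\mathbb Ef(X)\ \ge\ \mathbb E\rho(Z(\chi))\ \ge\ \mathbb E\rho(Z(\chi'))-\frac\delta T\sum_tw(S^t).\tag{4}$$

*Step 4: the value of the ideal coloring.* Partition $E$ into *atoms* according to the draw from which the final color in $\chi'$ stems. This partition is not random, and the atoms receive independent uniform colors. Let $Q_v$ be the union of the pieces of rare type entering $v$. Then
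$$|Q_v|\le K_1:=MK_0(2K_0\Delta+1)^{dT}.$$

Any two distinct slots of an atom lie in a common $Q_v$. Indeed, they lie in one block. Let $v$ be the lowest row at which they share a leaving group. They enter $v$ in different pieces. If either piece were of abundant type, its fresh draw would put the two slots in different atoms.

Let $B$ consist, over all $t$ and $v$, of the tokens of $S^t$ that lie in a slot of $Q_v$ and have price at most $\sigma_v(S^t)$. Then $w(B)\le K_1\sum_t\sigma(S^t)$. A *bundle* is either the set of tokens outside $B$ that one state has in one atom, or a single token in a slot set aside. By the preceding paragraph and Definition 3.5, each bundle lies within one class.

Let $R'$ contain each bundle independently with probability $1/T$, and let $R$ be as in the definition of $V$. We claim that
$$\mathbb E\rho(Z(\chi')\setminus B)\ \ge\ \mathbb E\rho(R')\ \ge\ \mathbb E\rho(R\setminus B)\ \ge\ V(S^1,\dots,S^T)-w(B).\tag{5}$$

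For the first inequality, change one atom at a time, conditioning on the set $Z$ of all other selected tokens. The atom contributes a uniformly chosen one of its bundles $B_1,\dots,B_T$, with expected gain $\frac1T\sum_t[\rho(Z\cup B_t)-\rho(Z)]$. By submodularity, choosing these bundles independently gains no more. The slots set aside contribute exactly a fraction $1/T$ of their tokens of each column and price. Since $\rho$ is concave in each such count, replacing the counts one at a time by binomial variables with the same means cannot increase the expectation.

For the second inequality, change one class at a time. Let $B_1,\dots,B_p$ be its bundles, and again condition on the other selected tokens $Z$. By submodularity, independent choices gain in expectation at least
$$\frac1T\sum_{j=1}^p\big[\rho(Z\cup B_1\cup\dots\cup B_j)-\rho(Z\cup B_1\cup\dots\cup B_{j-1})\big].$$
This is the expected gain from choosing all of them together with probability $1/T$. The third inequality follows from Lemma 3.4(a).

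*Step 5: the separable part.* Step 2 treats the colors symmetrically, so $\chi(e)$ is uniform for every $e\in E$. We may assume the same for the slots set aside, since renaming their colors by a random permutation does not change $X$.

Give slot $(i,s)$ the value $\varphi_i(s)-\varphi_i(s-1)$. By concavity, $\varphi(X)-\varphi(0)$ is at least the total value of the slots from which a token is selected. Equality holds for constant colorings. Hence
$$\mathbb E\varphi(X)\ge\frac1T\sum_t\varphi(x(S^t)).$$
Together with (4) and (5), this proves the lemma with $K:=TK_1$. □

Next we find good states by augmentation. The steps will be much larger than the blocks used above. This causes no circularity, because $K$ has already been fixed and Lemma 4.1 holds for all states.

**Lemma 4.2** *Fix a rational $a\in(0,1]$. Let $t\le T$, let states $S^1,\dots,S^{t-1}$ be given, and put*
$$V_{t-1}:=V(S^1,\dots,S^{t-1}),\qquad H(S):=V(S^1,\dots,S^{t-1},S)-V_{t-1}.$$
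*In polynomial time one can find a state $S$ such that, for all $y\in F$,*
$$a(T+2)H(S)+C(S)\ \ge\ a\,(f(y)-V_{t-1})+\varphi(y)-8\delta f(y).\tag{6}$$

PROOF. Denote the left side of (6) by $\Theta(S)$ and the right side by $\tau(y)$. The function $H$ is defined on all sets of tokens that have prices and classes. By Lemma 3.4(a) it is nondecreasing and submodular, and $0\le H(S)\le\delta w(S)$.

Put $\theta:=\delta/(Kd)$ and define
$$p_v(S):=\max\{\sigma_v(S),\,\theta w_v(S)\},$$
$$\Psi(S):=aTH(S)+\varphi(x(S))-3\delta w(S)-K\sum_vp_v(S).$$
Each token lies below at most $d$ rows, so $K\theta\sum_vw_v(Z)\le\delta w(Z)$ for every $Z$. It follows that
$$0\le\Theta(S)-\Psi(S)\le5\delta w(S).\tag{7}$$

Let $K_2$ be the bound of Lemma 3.3 for $r=1$ and $c=2\theta^{-2}$. A *move* names at most $K_2$ tokens to remove and at most $K_2$ tokens to add, by column, price and class. It performs this exchange $2^s$ times, where $1\le 2^s\le\|u\|_\infty$. It is *admissible* if it can be carried out and yields a state. There are polynomially many moves.

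The algorithm starts from a feasible point with all prices zero. It repeatedly makes the admissible move that maximizes $\Psi$, for a polynomial number of steps determined below. It returns the visited state with the largest $\Theta$.

*Step 1: a family of moves.* Fix $y\in F$ and a current state $S$, and put $x:=x(S)$. Take a set $N$ of *new* tokens for $y$ from Lemma 3.4(c), and call the tokens of $S$ *old*. Lay out $S$ and $N$. As the multiplier of a slot, take its number of new tokens minus its number of old tokens. The set of all slots is balanced, since $Ax=Ay$.

Call a token below $v$ *heavy at $v$* if its price exceeds $\theta w_v(S)$. Fewer than $\theta^{-1}$ old tokens are heavy at $v$. Apply Lemma 3.3 with the following families at each row $v$. From the pieces that contain a new heavy token but no old one, form as many families of exactly $\theta^{-2}$ pieces as possible. Put the remaining such pieces, and all pieces with an old heavy token, into one last family.

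Now collect the blocks of equal pattern and merge them into unions of $2^s$ blocks, following the binary expansion of their number. This partitions the slots into balanced sets $\beta$. Their number is at most a polynomial $q$ in the input size. For each row $v$, the partition has two properties.

- One set $\beta_v$ contains all old tokens that are heavy at $v$.
- Every other set contains either no new token that is heavy at $v$, or at least $\theta^{-2}$ of them.

Here $\beta_v$ is the set containing the last family, or any set if that family is empty.

Let $O_\beta$ and $N_\beta$ be the old and new tokens in $\beta$. Let $S_{\beta,j}$ arise from $S$ by removing $O_\beta$ and adding $N_\beta$ to class $j$. It uses each slot at most once, and $\beta$ is balanced. So $S_{\beta,j}$ is a state, reached by an admissible move. For any function $h$ of states, write
$$Dh:=\frac1T\sum_{j=1}^T\sum_\beta\,[h(S_{\beta,j})-h(S)].$$

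*Step 2: the change in the objectives.* The vectors $x(S_{\beta,j})-x$ sum conformally over $\beta$ to $y-x$. Concavity of the $\varphi_i$ and Lemma 3.4(c) therefore give
$$D\varphi\ge\varphi(y)-\varphi(x),\qquad Dw=w(N)-w(S)\le2f(y)-w(S).\tag{8}$$

Let $N^j$ denote $N$ placed in class $j$. Let $R$ be the random set that defines $V(S^1,\dots,S^{t-1},S)$, and let $\mathbb E_j$ denote expectation given that $S_j$ is chosen. Then
$$T\,[H(S\cup N^j)-H(S)]=\mathbb E_j[\rho(R\cup N)-\rho(R)]\ge f(y)-\mathbb E_j\rho(R),$$
$$\mathbb E_j\rho(R)=V_{t-1}+H(S\setminus S_j)+T\,[H(S)-H(S\setminus S_j)].$$
By submodularity, $\sum_j[H(S)-H(S\setminus S_j)]\le H(S)$. So the average of $\mathbb E_j\rho(R)$ over $j$ is at most $V_{t-1}+2H(S)$. Applying Lemma 2.1 to $H$ for each $j$, we obtain
$$T\cdot DH\ \ge\ f(y)-V_{t-1}-(T+2)H(S).\tag{9}$$

*Step 3: the change in the penalties.* Fix $v$ and write $S':=S_{\beta,j}$. Always $w_v(S')\le w_v(S)+w_v(N_\beta)$. There are three cases.

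- If $\beta=\beta_v$, then all tokens of $S'$ that are heavy at $v$ are new and lie in class $j$. So $\sigma_v(S')\le\theta w_v(S)$.
- If $N_\beta$ has no token that is heavy at $v$, then all tokens of $S'$ below $v$ with price above $p_v(S)$ are old and lie in one class. So $\sigma_v(S')\le p_v(S)$.
- If $N_\beta$ has at least $\theta^{-2}$ such tokens, then $w_v(S)\le\theta w_v(N_\beta)$. No old token below $v$ has price above $w_v(S)$. So $\sigma_v(S')\le\theta w_v(N_\beta)$.

In the first case, $p_v(S')\le\theta w_v(S)+\theta w_v(N_\beta)$. In the other two, $p_v(S')\le p_v(S)+\theta w_v(N_\beta)$. Summing over $\beta$ gives
$$Dp_v\le\theta w_v(S)-\sigma_v(S)+\theta w_v(N),$$
and hence
$$K\sum_vDp_v\ \le\ \delta w(S)-K\sigma(S)+2\delta f(y).\tag{10}$$

*Step 4: convergence.* Combining (8), (9) and (10), we find
$$D\Psi\ \ge\ \tau(y)-\Theta(S)+\delta w(S).$$
Suppose that $\Theta(S)<\tau(y)$. By (7), the gap $\tau(y)-\Psi(S)$ is positive, and $D\Psi$ is at least one fifth of it. So the best move multiplies the gap by at most $1-1/(5q)$.

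The initial gap is at most $f(u)+2\max_{[0,u]}|\varphi|$. The gap is always an integer multiple of a positive number depending only on $a,d,K,T$. Hence within polynomially many steps, a number that does not depend on $y$, some visited state has $\Theta\ge\tau(y)$. The returned state therefore satisfies (6) for every $y$. □

The two lemmas yield the main result.

**Theorem 4.3** *For every fixed $k$ and $\varepsilon>0$ there is a randomized polynomial-time algorithm for the following task. The input is an integer matrix $A$ with $g(A)\le k$, a vector $b\in\mathbb Z^m$, bounds $l,u\in\mathbb Z^n_+$, a function $f\in\mathcal D$, and an integer-valued separable concave function $\varphi$. The algorithm correctly reports that $F=\emptyset$, or returns $X\in F$ with*
$$\mathbb E[f(X)+\varphi(X)]\ \ge\ (1-1/e-\varepsilon)f(y)+\varphi(y)\qquad\text{for all }y\in F.$$

PROOF. List $G(A)$, and use Theorem 1.2 to find a feasible point if there is one. If $\ker A=\{0\}$ or $l=u$, we are done. Otherwise replace $A$ as in Lemma 3.1, and recompute $b$ from the feasible point. Translate $l$ to the origin and subtract $f(l)$ from $f$. As $f(l)\ge0$, it suffices to prove the guarantee for the new instance.

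Put $r:=(T+1)/(T+2)$ and $a_t:=Tr^{T-t}/(T+2)$. For $t=1,\dots,T$, obtain $S^t$ from Lemma 4.2 with $a=a_t$. With $V_t:=V(S^1,\dots,S^t)$ and $V_0=0$, inequality (6) reads
$$T\big(r^{T-t}V_t-r^{T-t+1}V_{t-1}\big)+C(S^t)\ \ge\ (a_t-8\delta)f(y)+\varphi(y).$$
Sum over $t$ and divide by $T$. Since $\sum_ta_t=T(1-r^T)$, this gives
$$V_T+\frac1T\sum_tC(S^t)\ \ge\ \Big(1-r^T-\frac8T\Big)f(y)+\varphi(y).$$
Lemma 4.1 supplies $X\in F$ whose expected value is at least the left side. The coefficient of $f(y)$ tends to $1-1/e$ as $T\to\infty$, so a suitable $T=T(\varepsilon)$ completes the proof. □

The theorem applies, for instance, to $p\times q\times n$ tables with all line sums prescribed and $p,q$ fixed. It also applies to submodular welfare maximization with a fixed number of additional equations with bounded coefficients. For packing constraints it reaches beyond bounded Graver norm.

**Corollary 4.4** *Fix a graph $J$, an integer $\Delta$ and $\varepsilon>0$. Let $A$ have entries in $\{0,\dots,\Delta\}$ and a dual graph without a $J$-minor. For nonnegative integer vectors $b,u$ and $f\in\mathcal D$, the problem*
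$$\max\{f(x):\ Ax\le b,\ 0\le x\le u,\ x\in\mathbb Z^n\}$$
*has a randomized polynomial-time algorithm with expected ratio $1-1/e-\varepsilon$. In particular, this holds for matchings and $b$-matchings in planar graphs.*

PROOF. For any fixed $\eta>0$, we can delete a random set of rows, each with probability at most $\eta$, so that the remaining dual graph has bounded treedepth. This is the fractional fragility of Dvořák and Sereni [6]. We recall the construction to show that it is efficient.

By [5], the vertices can be partitioned in polynomial time into any fixed number of parts, at least two, so that deleting any one part leaves bounded treewidth. Delete a random part, and extend what remains to a chordal graph of bounded clique number $\omega$. In each component with an edge, take the breadth-first layers, delete every $p$-th layer with a random offset, and recurse within each remaining layer.

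In a chordal graph, each layer has smaller clique number, and the neighbors that a component of a layer has in the previous layer form a clique. A clique lies on one root path of a treedepth forest, so the forests of consecutive layers can be stacked. The resulting treedepth is at most $p^{\omega-1}$. The recursion deletes each vertex with probability at most $\omega/p$, which is small for large $p$.

Now fix to zero each variable whose column is nonzero in a deleted row. The support of a column is a clique, so it has fewer than $|V(J)|$ rows. An optimal solution stays feasible when these variables are set to zero. By submodularity, it keeps in expectation at least a fraction $1-\eta|V(J)|$ of its value. After adding slack variables, the remaining matrix has bounded Graver norm [16], and Theorem 4.3 applies. □

## 5 Dependence on the Graver norm

For linear objectives, the degree of the running time can be made independent of $g(A)$ [1]. For $\mathcal D$ this is impossible, whatever constant ratio is required. The proof nests the hiding argument of [23], in the spirit of the recursive construction of [13].

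**Theorem 5.1** *For every $\alpha>0$ and every positive integer $c$ there is a $k$ with the following property. No randomized algorithm that uses $O(n^c)$ evaluations of $f$ achieves expected ratio $\alpha$ for maximizing $f\in\mathcal D$ over all feasible systems with $0/1$ variables and $g(A)\le k$.*

PROOF. Choose an integer $D\ge2$ with $8/(D+4)<\alpha$. Put $\epsilon:=1/D$ and $L:=D^2(c+2)$, and let $N\to\infty$.

*The system.* A gadget of level $0$ is a single variable, its root. A gadget of level $h$ consists of a root variable and $L$ lists of $N$ gadgets of level $h-1$. For each list, an equation says that its $N$ roots sum to the root of the gadget. We use one gadget of level $D$, with its root fixed to $1$ by the bounds. So $n=O(N^D)$.

Let $p_0:=1$ and $p_h:=1+Lp_{h-1}$. Every integer solution of the equations of a level-$h$ gadget is a conformal sum of solutions with root $\pm1$ and norm $p_h$, and solutions with root $0$ and norm at most $2p_h$. To see this, decompose inductively in each subgadget. Pair terms with opposite roots within each list. Then combine one unpaired term with nonzero root from each list with one unit of the root. Hence $g(A)\le k:=2p_D$, independently of $N$.

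*The objective.* For $s,t\ge0$ define
$$z:=\Big(1-\frac{t+\min(s,\epsilon)}2\Big)_+,\qquad\Gamma(s,t):=1-z\,\big(z-(s-\epsilon)_+\big)_+ .$$
The function $\Gamma$ is continuous. Where $z>(s-\epsilon)_+$, its partial derivatives are $z$ and $z-(s-\epsilon)_+/2$. On the complement, which is closed upward, $\Gamma=1$. So $\Gamma$ is nondecreasing, and its increments are nonincreasing in both arguments. With $\psi(s):=1-(1-s/2)_+^2$, we have
$$\Gamma(s,t)=\psi(s+t)\qquad\text{if }s\le\epsilon\text{ or }t\ge2.\tag{11}$$

Mark one gadget in every list, uniformly and independently. The value of a level-$0$ gadget with variable $x_i$ is $\min(1,x_i)$. The value of a higher gadget is $\Gamma(s,t)$, where $Ls$ and $Lt$ are the total values of its marked and unmarked subgadgets. Let $f$ be the value of the top gadget.

Raising one variable changes only one of $s$ and $t$ in each gadget. By induction, $f$ is nondecreasing and has nonincreasing increments. All gadget values have a common denominator independent of $N$, so a fixed multiple of $f$ lies in $\mathcal D$. Define $f^\circ$ in the same way with $\psi(s+t)$ in place of $\Gamma(s,t)$. It does not depend on the marks.

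We have $\Gamma(s,0)\ge(1-\epsilon/2)s$ on $[0,1]$. So the feasible point that follows the marks has $f\ge(1-\epsilon/2)^D\ge1/2$. At every feasible point, $f^\circ$ equals the $D$-th iterate of $\psi$ at $1$. This is at most $4/(D+4)$, because $1/\psi(s)\ge1/s+1/4$ on $(0,1]$.

*The marks stay hidden.* Fix a point $x$ and a gadget, and consider the values of its subgadgets under $f^\circ$. If they total at least $3L$, then $t\ge2$. Otherwise at most $B$ of them are nonzero, with $B$ independent of $N$. In that case $s>\epsilon$ requires more than $\epsilon L$ marks to fall on nonzero subgadgets, which has probability at most $2^L(B/N)^{\epsilon L}$. By (11), induction and a union bound over the gadgets,
$$\Pr[f(x)\ne f^\circ(x)]=O(N^{D-\epsilon L}).$$

Fix the random choices of the algorithm and run it on $f^\circ$. With probability $1-O(N^{D(c+1)-\epsilon L})=1-o(1)$ over the marks, $f$ agrees with $f^\circ$ at all queries and at the output. The run on $f$ is then identical. Since $f\le1$, for some marking the expected value of the output is at most $4/(D+4)+o(1)$, while the optimum is at least $1/2$. □

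We do not know whether the ratio $1-1/e-\varepsilon$ can be reached for every matrix when $G(A)$ is part of the input. Theorem 2.2 gives $1/2$ in that setting.
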